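# Tight Bounds for Relaxed Cycle and Cut Canceling Algorithms for Minimum Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the worst-case number of cancellations made by two minimum cost flow algorithms of Shigeno, Iwata, and McCormick. One cancels relaxed most negative families of cycles, and the other cancels relaxed most positive cuts. With $n$ nodes and $m$ arcs, $n\le m\le n^2$, the answer is $\Theta(m^2n)$ for both. The lower bounds hold from the zero starting solution, however ties are broken. The dual lower bound also applies to Max Mean Cut Canceling, with any step that does not overshoot the best point along the cut, and so matches the $O(m^2n)$ bound of Radzik and Goldberg.

Shigeno, Iwata, and McCormick asked whether a better analysis could bring their blocking dual algorithm level with the algorithm of Armstrong and Jin. We show that it cannot. When the scaling parameter is a power of two and the flow subroutines preserve integrality, the blocking algorithm can need $\Omega(m^2)$ shortest path computations, against $O(mn\log n)$ block pivots for Armstrong and Jin.

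Our main construction is a binary counter whose weights are created by the relaxation itself.

**Key words:** minimum cost flow, lower bounds, relaxed optimality, cycle canceling, cut canceling

## 1 Introduction

Many algorithms for the Minimum-Cost Flow (MCF) problem repeatedly cancel a negative cycle in the primal or a positive cut in the dual. Shigeno, Iwata, and McCormick (2000), cited below as SIM, select these objects by charging a penalty for each arc used and taking the best object after the charge. The penalty, $\varepsilon$ in the primal and $\delta$ in the dual, is halved from one scaling phase to the next. The resulting algorithms are *$\varepsilon$-MNDC Canceling* (for most negative node-disjoint cycles) and *$\delta$-MPC Canceling* (for most positive cuts). Each makes $O(mn)$ cancellations per phase. With occasional min mean cycles or max mean cuts added, each makes $O(m^2n\log n)$ in all.

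We show that the factor $\log n$ can be removed, and that no further improvement in terms of $m$ and $n$ is possible. Our dual networks have two more consequences. First, they give an $\Omega(m^2n)$ lower bound for Max Mean Cut Canceling. Second, they answer the question in SIM Section 6 about the strongly polynomial bound for the blocking version of $\delta$-MPC Canceling.

### 1.1 Can Arcs That Carry No Flow Slow Down a Dual Algorithm?

Consider an arc so expensive that its reduced cost is always positive. It plays no part in the optimal flow. However, the dual relaxation lets it carry $\delta$ units in either direction, so a bundle of $w$ such arcs acts as a capacity of $w\delta$. This capacity shrinks along with $\delta$, and a gadget made from such bundles looks the same in every phase.

With bundles of geometrically increasing sizes we build a binary counter that has about $\log m$ digits, and hence $\Theta(m)$ states. We make each increment cost $\Theta(n)$ cancellations. Since the counter works at every scale, two more arcs suffice to reset it and run it again, and we can afford $\Theta(m)$ runs.

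### 1.2 A Survey of Lower Bounds for Canceling Algorithms

Without relaxation, the greedy rules are exponential. This follows from the networks of Zadeh (1973) for cycles and of Hassin (1983) for cuts; see SIM Section 1.2.

Min Mean Cycle Canceling (Goldberg and Tarjan (1989)) is well understood. Radzik and Goldberg (1994) proved that it makes $\Theta(\min\{mn\log(nC),m^2n\})$ cancellations in the worst case, where $C$ is the largest absolute cost. Cornelissen and Manthey (2020) give smoothed lower bounds, in which geometrically decreasing costs drive flow back and forth through one subnetwork. We borrow this alternation. Our primal example combines it with a network in the style of Zadeh (1972), and should be seen as an adaptation of this earlier work.

Less is known about cuts. Ervolina and McCormick (1993) showed that Max Mean Cut Canceling makes $O(mn\log(nU))$ cancellations, where $U$ is the largest absolute bound. Radzik and Goldberg gave a version that makes $O(m^2n)$. Their lower bound concerns cycles, and we know of no earlier matching example for cuts. Planar duality does not supply one, since dense networks are not planar.

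Our counter descends from the exponential examples of Klee and Minty (1972) and Zadeh (1973). Its pattern of two nodes and four arcs per level is close to the counting gadget of Disser and Skutella (2018). Those networks count by means of their capacities, and so work at only one scale. The new ingredient here is a counter that depends only on the number of arcs crossing a cut.

All of these bounds concern particular algorithms. MCF itself can be solved in almost linear time for polynomially bounded integer data (Chen et al. (2022)).

### 1.3 Overview of Our Results

Table 1 lists our bounds. The lower bounds in its first three rows hold for a class that we call *$K$-relaxed* algorithms. This class allows any tie-breaking, any scaling factor up to $K$, and any step up to an exact line search. The $\Omega(m^2n)$ bounds do not depend on $K$.

| Algorithm | Earlier upper bounds | New upper bound | New lower bound |
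|---|---|---|---|
| $\varepsilon$-MNDC | $O(mn\log(nC))$, $O(m^2n\log n)$ | $O(m^2n)$ | $\Omega(mn\min\{m,\log C\})$ |
| $\delta$-MPC | $O(mn\log(nU))$, $O(m^2n\log n)$ | $O(m^2n)$ | $\Omega(mn\min\{m,\log U\})$ |
| Max Mean Cut | $O(mn\log(nU))$, $O(m^2n)$ | | $\Omega(mn\min\{m,\log U\})$ |
| Blocking Approximate $\delta$-MPC | $O(m\log(nU))$, $O(m^2\log n)$ | $O(m^2+mn\log n)$ | $\Omega(m\min\{m,\log U\})$ |

*Table 1: The first three rows count cancellations, and the last counts Shortest Path Cut Cancellations. Lower bounds assume $n\le m\le n^2$, $C,U\ge64$, and the zero starting solution. The last lower bound is for integral implementations, defined in Section 5.3.*

Section 2 defines the algorithms, and Section 3 builds the gadgets. Sections 4 and 5 treat the primal and dual cases, with corresponding results numbered alike. Section 6 discusses what remains open.

## 2 The Basics of Relaxed Canceling

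We are given a connected directed graph with $n$ nodes and $m$ arcs, with integer bounds $l\le u$ and integer costs $c$. We seek a circulation $x$ of minimum cost with $l\le x\le u$, and assume that one exists. Node potentials $\pi$ give reduced costs $c^\pi_{ij}=\pi_i+c_{ij}-\pi_j$. All of our examples have $l=0$.

### 2.1 Cycle Canceling

Let $-\varepsilon(x)$ be the minimum mean cost of a residual cycle of a feasible flow $x$. We call $x$ *$\varepsilon$-optimal* if $\varepsilon(x)\le\varepsilon$. The *relaxed cost* of a family of node-disjoint residual cycles is its cost plus $\varepsilon$ times its number of arcs. An *$\varepsilon$-MNDC* is a family of minimum relaxed cost.

A phase of $\varepsilon$-MNDC Canceling starts with a $2\varepsilon$-optimal flow and cancels $\varepsilon$-MNDCs while their relaxed cost is negative. Then $\varepsilon$ is halved. We use the following result (SIM Lemmas 4.3 and 4.5, Theorem 4.7).

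**Lemma 2.1** *Within a phase the minimum relaxed cost never decreases, and any $m-n+2$ consecutive cancellations raise it by at least $2\varepsilon$ or end the phase. There are $O(mn\log(nC))$ cancellations in all.*

Let $K\ge1$ be an integer. A cycle canceling algorithm is *$K$-relaxed* if each iteration does the following.

- (P1) It chooses $\varepsilon>0$ with $\varepsilon\ge\varepsilon(x')/K$ for some current or earlier iterate $x'$.
- (P2) It chooses a nonempty $\varepsilon$-MNDC of relaxed cost at most zero.
- (P3) It pushes a positive feasible amount around each cycle of this family.

Thus $\varepsilon$-MNDC Canceling is 2-relaxed, with or without added min mean cycles.

### 2.2 Cut Canceling

The modified bounds $[l^\pi_a,u^\pi_a]$ of arc $a$ are $[u_a,u_a]$, $[l_a,u_a]$, or $[l_a,l_a]$, according as $c^\pi_a$ is negative, zero, or positive. A *cut* is a nonempty proper subset $S$ of nodes. Write $\Delta^+S$ for the arcs leaving it, $\Delta^-S$ for the arcs entering it, and $\Delta S$ for their union. Its *value* and *relaxed value* are

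$$V^\pi(S)=\sum_{a\in\Delta^+S}l^\pi_a-\sum_{a\in\Delta^-S}u^\pi_a,\qquad V^{\pi,\delta}(S)=V^\pi(S)-\delta|\Delta S|.$$

The value is the rate at which the dual objective grows when $\pi$ is raised on $S$. As $\pi$ is raised on $S$, the contribution of each arc to this value can only decrease. Potentials are optimal exactly when no cut has positive value.

Let $\delta(\pi)$ be the maximum of $V^\pi(S)/|\Delta S|$, and call $\pi$ *$\delta$-optimal* if $\delta(\pi)\le\delta$. For $\delta\ge0$ this holds exactly when some circulation satisfies $l^\pi-\delta\le x\le u^\pi+\delta$ (SIM Section 5.1). A *$\delta$-MPC* is a cut of maximum relaxed value.

The $\delta$-MPC Canceling algorithm starts from $\pi=0$. A phase starts with $2\delta$-optimal potentials and cancels $\delta$-MPCs while their relaxed value is positive. Then $\delta$ is halved. To cancel $S$, the algorithm raises $\pi$ on $S$ until a nonzero reduced cost reaches zero on an arc with $u_a-l_a\ge\delta$. We use the following result (SIM Lemmas 5.3 and 5.5, Theorem 5.7).

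**Lemma 2.2** *Within a phase the maximum relaxed value never increases, and any $n$ consecutive cancellations lower it by at least $\delta$ or end the phase. There are $O(mn\log(nU))$ cancellations in all.*

A cut canceling algorithm is *$K$-relaxed* if each iteration does the following.

- (D1) It chooses $\delta>0$ with $\delta\ge\delta(\pi')/K$ for some current or earlier iterate $\pi'$.
- (D2) It chooses a $\delta$-MPC $S$ with $V^{\pi,\delta}(S)\ge0$.
- (D3) It raises $\pi$ on $S$ by some $\beta>0$ such that $S$ has positive value after every raise smaller than $\beta$.

Condition (D3) says that the step does not overshoot. The step of SIM satisfies it, because each arc passed on the way lowers the value of $S$ by $u_a-l_a<\delta$, and the value starts at $\delta|\Delta S|$ or more. Thus $\delta$-MPC Canceling is 2-relaxed, with or without added max mean cuts. Max Mean Cut Canceling with any step satisfying (D3) is 1-relaxed: take $\delta=\delta(\pi)$.

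## 3 Gadgets for Cycles and Cuts

### 3.1 A Ladder for Cycles

The *ladder* $Z(k,r)$ has two hubs $a,b$ and two sets $X,Y$ of $k$ nodes each. Put $L=k^2r$. Its arcs are as follows.

- There are arcs from $a$ to all of $X$, and from all of $Y$ to $b$.
- There are $k^2$ *unit arcs*, of capacity 1, from $X$ to $Y$.
- One directed path, or *rail*, visits $s=s_1,s_2,\dots,s_r$, and a second visits $t_r,\dots,t_2,t_1=t$. Consecutive named nodes are four arcs apart.
- The *rungs* of index $i$ have capacity $k^2$. They are $s_i\to a$ and $b\to t_i$ for odd $i$, and $s_i\to b$ and $a\to t_i$ for even $i$.

All other capacities are $L$, and all costs are zero. The ladder is acyclic.

**Lemma 3.1** *Start with the zero flow, and repeatedly augment along residual $s$–$t$ paths with fewest arcs. While the flow value is below $L$ such a path exists, and every such path uses a unit arc.*

**Proof:** We maintain the following state for some $i$. Rungs of index below $i$ are saturated, those above $i$ are empty, and those of index $i$ each carry $f<k^2$. The unit arcs carry $f$ in total if $i$ is odd, and $k^2-f$ if $i$ is even.

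In this state there is a residual path with $8(i-1)+5$ arcs. It uses both rungs of index $i$ and one unit arc, forward for odd $i$ and backward for even $i$.

Any residual $s$–$t$ path first leaves the first rail by a rung of index $j\ge i$, and last enters the second rail by a rung of index $j'\ge i$. It has at least $4(j+j'-2)+2$ arcs, so a shortest one has $j=j'=i$. It must then pass between the hubs in three arcs, which requires a unit arc. Augmenting along it preserves the state, with $i$ increasing by one when $f$ reaches $k^2$. ∎

### 3.2 A Counter for Cuts

The *counter* $H(k,r)$ has two kinds of arcs. *Walls* have a large capacity, and *idle* arcs have capacity 1 and a large cost. Section 5.1 fixes the two large numbers. For $k,r\ge1$ put

$$h_j=2^jr,\qquad L=h_k,\qquad w_j=7\cdot2^j-2.$$

The weights $w_j$ satisfy

$$w_j-\sum_{i<j}w_i=2j+5. \tag{1}$$

*Level* $j$, for $0\le j\le k$, consists of nodes $a_j$ and $b_j$. The terminals are $s=a_k$ and $t=b_k$. For each $j<k$ there are

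- walls $b_{j+1}\to b_j$ and $a_j\to a_{j+1}$ of cost 0,
- walls $a_{j+1}\to b_j$ and $a_j\to b_{j+1}$ of cost $h_j$,
- a *bundle* of $w_j$ idle arcs from $a_j$ to $s$, and a bundle of $w_j$ idle arcs from $b_j$ to $t$.

Finally, a chain $a_0=v_0,v_1,\dots,v_r=b_0$ joins the nodes of level 0. Its $i$th *link* consists of a wall $v_{i-1}\to v_i$ of cost 1 and a wall $v_i\to v_{i-1}$ of cost 0. The counter has $O(2^k+r)$ arcs.

Call $\pi$ *admissible* if every wall has non-negative reduced cost. The *length* $\pi(v_i)-\pi(v_{i-1})$ of each link then lies in $[0,1]$. A wall is *tight* if its reduced cost is zero, and a node set is *closed* if no tight wall enters it. Write $\lambda=\pi_t-\pi_s$.

The first lemma will let us reset the counter without tracking the reset in detail.

**Lemma 3.2** *If $\pi$ is admissible, then $0\le\lambda\le L$. If $\lambda=0$, then $\pi$ is constant on the counter. If $\lambda>0$, then some closed set contains $s$ but not $t$.*

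**Proof:** The walls of cost 0 form a directed path from $t$ to $s$ through every node, and $\pi$ is non-increasing along it. This gives $\lambda\ge0$ and the second claim. The wall $s\to b_{k-1}$, this path from $b_{k-1}$ to $a_{k-1}$, and the wall $a_{k-1}\to t$ have total cost $L$, so $\lambda\le L$.

The nodes that can reach $s$ along tight walls form a closed set. A path of tight walls from $t$ to $s$ would have cost $-\lambda$, which is impossible when $\lambda>0$. ∎

We now describe how the counter runs forward. Let $y_j(\lambda)$ be the distance from $\lambda$ to the nearest multiple of $2h_j$, so that

$$y_j=\min\{y_{j+1},\,2h_j-y_{j+1}\}. \tag{2}$$

Call admissible potentials *folded* if, for every $j$,

$$\pi(a_j)+\pi(b_j)=\pi_s+\pi_t\quad\text{and}\quad\pi(b_j)-\pi(a_j)=y_j(\lambda). \tag{3}$$

Constant potentials are folded.

For $\lambda<L$, the *reading* of the counter is $\nu=\lfloor\lambda/r\rfloor$. Write $\nu=\sum_je_j2^j$ in binary, with $e_k=0$. On $[\nu r,(\nu+1)r]$ the function $y_j$ has slope $1$ if $e_j=0$, and slope $-1$ if $e_j=1$. The *rising* node of level $j$ is $b_j$ in the first case and $a_j$ in the second. The other node is *resting*.

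A node set is *standard* if it contains every rising node, contains no resting node, and separates the ends of exactly one link. It is crossed by two walls between each pair of consecutive levels, by two walls of the chain, and by both bundles of each level with $e_j=1$. So the number of arcs crossing it is

$$\kappa(\nu)=2k+2+2\sum_{j<k}e_jw_j.$$

By (1), $\kappa$ is strictly increasing. The next lemma is the heart of the paper.

**Lemma 3.3** *Let $\pi$ be folded, with $\lambda<L$.*

*(a) There is a closed standard set.*

*(b) Every closed set that contains $t$ but not $s$ and is not standard is crossed by more than $\kappa(\nu)$ arcs.*

*(c) If raising $\pi$ by $\beta>0$ on a standard set gives admissible potentials, then $\beta\le1$, $\lambda+\beta\le(\nu+1)r$, and the new potentials are folded.*

**Proof:** By (3), the walls between levels $j$ and $j+1$ have reduced costs

$$\tfrac12(y_{j+1}-y_j)\ \text{ for cost }0,\qquad h_j-\tfrac12(y_{j+1}+y_j)\ \text{ for cost }h_j. \tag{4}$$

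By (2), both expressions are non-negative for every $\lambda$.

(a) A small raise on a standard set preserves (3), and so keeps (4) non-negative. Hence no tight wall between levels enters a standard set. It remains to choose the link.

If $e_0=0$, the total length of the chain is $y_0<r$, so we can separate a link of length below 1. Its entering wall is the one of cost 1, which is not tight. If $e_0=1$, then $y_0>0$, so we can separate a link of positive length. Its entering wall is the one of cost 0, which is not tight.

(b) If $e_j=e_{j+1}$, then $y_{j+1}\le h_j$, and the walls of cost 0 in (4) are tight. Otherwise $y_{j+1}\ge h_j$, and the walls of cost $h_j$ are tight. In both cases we obtain the following.

(∗) If $e_j=1$, then one tight wall runs from the rising node $a_j$ to the rising node of level $j+1$, and another runs from the resting node of level $j+1$ to the resting node $b_j$.

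Let $S$ be a set as in (b). Call a node *misplaced* if it is rising and outside $S$, or resting and inside $S$. Level $k$ has no misplaced node. If no node is misplaced, then $S$ separates at least three links, and we are done.

Suppose that some rising node is misplaced, and let $i$ be the highest level of such a node. The rising node of level $i+1$ is in $S$, and $S$ is closed, so (∗) gives $e_i=0$. Thus the bundle of the misplaced node crosses $S$, although it does not cross a standard set. The bundles of higher rising nodes behave as for a standard set. By (1), the bundles of all rising nodes together contribute at least $2i+5$ more arcs for $S$ than for a standard set. The same argument, using the second wall in (∗), applies to the resting nodes.

Now let $j$ be the highest level with a misplaced node of either kind. The bundles contribute at least $2j+5$ extra arcs. Walls with both ends above level $j$ contribute as for a standard set. All remaining walls, including the chain, account for only $2(j+1)+2$ of the arcs counted in $\kappa(\nu)$. So at least $\kappa(\nu)+1$ arcs cross $S$.

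(c) The length of the separated link changes by $\beta$, so $\beta\le1$. The total length of the chain rises from $\lambda-\nu r$ if $e_0=0$, and falls from $(\nu+1)r-\lambda$ if $e_0=1$. It must stay in $[0,r]$, so $\lambda+\beta\le(\nu+1)r$. Every $y_j$ is therefore linear on $[\lambda,\lambda+\beta]$, and (3) is preserved. ∎

### 3.3 Running a Gadget Many Times

We will run each gadget in $2q$ *passes*, forward in odd passes and backward in even ones. Pass $p$ is driven by a cost or capacity of size

$$F_p=(4K)^{2q-p}\quad(1\le p\le2q),\qquad F_{2q+1}=F_{2q+2}=0.$$

The following inequalities will keep an algorithm from starting a pass early.

**Lemma 3.4** *Let $D\ge3M>0$, $p\le 2q$, and $\eta\ge F_p/(K(D+M))$. Then*

$$F_{p+1}-\eta D<0\quad\text{and}\quad F_p+F_{p+1}-2\eta D<F_p-\eta(D+M).$$

**Proof:** We have $F_{p+1}\le F_p/(4K)\le\eta(D+M)/4\le\eta D/3<\eta(D-M)$. ∎

## 4 Bounds for Primal Cycle Canceling

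### 4.1 A Bad Network for Relaxed MNDC Canceling

Take a ladder with $M$ nodes, and put $D=3M$. Add an odd *route* from $t$ to $s$ and an even route from $s$ to $t$. Each route begins with a directed path of $D-3$ arcs. The last node of this path has arcs to a set $X'$ of $\lceil\sqrt q\,\rceil$ new nodes. A second such set $Y'$ has arcs to the end of the route. All these arcs have cost 0 and capacity $qL$.

For $1\le p\le2q$, *priced arc* $p$ runs from $X'$ to $Y'$ in the route with the parity of $p$. It has cost $-F_p$ and capacity $L$. Different priced arcs join different pairs of nodes.

A feasible flow is *in pass $p$* if the priced arcs before $p$ are saturated, those after $p$ are empty, and priced arc $p$ carries $f<L$. The ladder then carries an $s$–$t$ flow of value $f$ for odd $p$, and $L-f$ for even $p$. For odd $p$ we also require this flow to have arisen as in Lemma 3.1. The zero flow is in pass 1.

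**Lemma 4.1** *Suppose that the current iterate of a $K$-relaxed algorithm is in pass $p$, and that all earlier ones were in passes up to $p$. Then it is not optimal. The algorithm cancels a single cycle, made of a $D$-arc path through priced arc $p$ and a residual path with fewest arcs through the ladder.*

**Proof:** Consider a route, and let $p'\in\{p,p+1\}$ have its parity. Its forward residual priced arcs cost at least $-F_{p'}$, and its backward ones cost at least $F_{p'}$.

A cycle within the route uses equally many of the two kinds, so its cost is non-negative. A path through the route against its direction also has non-negative cost. A path through the route in its own direction uses one more forward than backward priced arc. It costs at least $-F_{p'}$ and has at least $D$ arcs.

Hence every negative cycle traverses a route in its own direction, and so contains $s$. Each cycle in the chosen family has relaxed cost at most zero, and is thus negative. So the family is a single cycle.

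The $D$-arc path through priced arc $p$ can be closed to a residual cycle through the ladder. For odd $p$ this is Lemma 3.1, and for even $p$ we reverse a path that carries flow. Thus $\varepsilon(x)\ge F_p/(D+M)$. The same holds for earlier iterates, so (P1) gives $\varepsilon\ge F_p/(K(D+M))$.

By Lemma 3.4, a cycle using the other route and the ladder has positive relaxed cost, and a cycle using both routes is worse than the one just found. So the chosen cycle uses the route of $p$ and the ladder. Minimizing over its two parts separately gives the claim. ∎

**Theorem 4.2** *Let $n$ be sufficiently large, $n\le m\le n^2$, and $C\ge16K^2$. There is a network with at most $n$ nodes, at most $m$ arcs, no parallel arcs, and absolute costs at most $C$, on which every $K$-relaxed cycle canceling algorithm started at $x=0$ needs*

$$\Omega\bigl(mn\min\{m,\log_{4K}C\}\bigr)$$

*cancellations to reach optimality. The implied constant is absolute.*

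**Proof:** By Lemma 4.1, pass $p$ continues until priced arc $p$ is saturated. At the end of an even pass the ladder carries a flow of value zero, which is the zero flow because the ladder is acyclic. So the passes occur in order. By Lemma 3.1, a cancellation in an odd pass moves at most one unit. This gives at least $qL=qk^2r$ cancellations.

The network has $O(k+r+\sqrt q)$ nodes and $O(k^2+r+q)$ arcs. For a small absolute constant $\gamma>0$, take $k=\lfloor\sqrt{\gamma m}\rfloor$, $r=\lfloor\gamma n\rfloor$, and $q=\lfloor\min\{\gamma m,\frac12\log_{4K}C\}\rfloor$. ∎

### 4.2 A Matching Upper Bound

We now consider an arbitrary network. Call a phase *active* if it makes a cancellation, and let $-V$ be the minimum relaxed cost at its start. Radzik and Goldberg (1994) removed a logarithmic factor from the bounds for mean canceling. In the same spirit, we bound the work of all phases together, using a standard proximity argument.

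**Lemma 4.3** *The sum of $\lceil V/\varepsilon\rceil$ over the active phases is at most $4mn$.*

**Proof:** Fix optimal $x^*$ and $\pi^*$, and put $d_a=|c^{\pi^*}_a|$. Let $x$ be the flow at the start of an active phase. Call $a$ *wrong* if $d_a>\varepsilon$ and $a$ gives a residual arc of $x$ with negative reduced cost under $\pi^*$. Computing cycle costs from these reduced costs shows that $V\le\sum_{a\text{ wrong}}(d_a-\varepsilon)$. Since $V>0$, this gives

$$\lceil V/\varepsilon\rceil\le\sum_{a\text{ wrong}}d_a/\varepsilon.$$

The negative residual arc of a wrong $a$ is not residual for $x^*$, so it lies on a cycle in a conformal decomposition of $x^*-x$. This cycle is residual for $x$, and its reverse is residual for $x^*$. All its arcs therefore have non-positive reduced cost, and its cost is at most $-d_a$. As $x$ is $2\varepsilon$-optimal, we get $d_a\le2n\varepsilon$.

The terms $d_a/\varepsilon$ charged to one arc at least double from one to the next, and never exceed $2n$. Their sum is at most $4n$. ∎

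**Theorem 4.4** *$\varepsilon$-MNDC Canceling makes at most $4m^2n$ cancellations, even with no added min mean cycles. For $n\le m\le n^2$ and $C\ge n$, its worst-case number of cancellations is $\Theta(mn\min\{m,\log C\})$.*

**Proof:** By Lemma 2.1, an active phase makes at most $m\lceil V/\varepsilon\rceil$ cancellations. Combine this with Lemma 4.3, the last part of Lemma 2.1, and Theorem 4.2. ∎

## 5 Bounds for Dual Cut Canceling

### 5.1 A Bad Network for Relaxed MPC Canceling

Take a counter with $M$ arcs, and put

$$D=3M+q+64,\qquad W=4F_1,\qquad B=qL+1.$$

Give the walls capacity $W$, and give the idle arcs cost $B$. Let $z_p=t$ for odd $p$, and $z_p=s$ for even $p$. Add a node $g$ and the following arcs.

- Two *drivers* $t\to g$ and $s\to g$ have cost $-B$ and capacities $F_1$ and $F_2$, respectively.
- For $1\le p\le2q$, *brake* $p$ is an arc $g\to z_p$ with cost $\lceil p/2\rceil L$ and capacity $F_p-F_{p+2}$.
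- Further idle arcs bring the number of arcs between $g$ and each of $s,t$ up to exactly $D$.

We remove the parallel arcs in the proof of Theorem 5.2.

Admissible potentials with $\pi_g=0$ are *in pass $2i-1$* if they are folded, $\pi_s=(i-1)L$, and $\lambda<L$. They are *in pass $2i$* if $\pi_t=iL$ and $\lambda>0$. The zero potentials are in pass 1.

**Lemma 5.1** *Suppose that the current iterate of a $K$-relaxed algorithm is in pass $p$, and that all earlier ones were in passes up to $p$. Then it is not optimal, and the next iteration satisfies the following.*

*(a) The cut $S$ is closed, and contains $z_p$ but neither $g$ nor $z_{p+1}$. Also $\delta\le F_p/D$.*

*(b) If $p$ is odd, then $S$ is standard and $V^{\pi,\delta}(S)=F_p-\delta(D+\kappa(\nu))$.*

*(c) If $p<2q$, the new potentials are in pass $p$ or $p+1$.*

**Proof:** All potentials on the counter lie between $\pi_s$ and $\pi_t$, and so in $[0,qL]$. Thus drivers have negative reduced cost. Idle arcs have positive reduced cost, and contribute nothing to any cut value. A wall contributes $-W$ if it is tight and enters the cut, and nothing otherwise. Brake $p'$ has non-positive reduced cost exactly when $p'<p$.

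The brakes at each terminal have the same total capacity as its driver. Hence no cut containing $g$ is positive. For a cut avoiding $g$, the brake capacities telescope. The arcs between $g$ and $z_p$ contribute $F_p$ if $z_p$ is in the cut, and those between $g$ and $z_{p+1}$ contribute $F_{p+1}$ if $z_{p+1}$ is in the cut. Since $W>F_1+F_2$, every positive cut is closed, avoids $g$, and is of one of three types.

| Terminals in the cut | Value | Crossing arcs |
|---|---|---|
| $z_p$ only | $F_p$ | between $D$ and $D+M$ |
| $z_{p+1}$ only | $F_{p+1}$ | at least $D$ |
| both | $F_p+F_{p+1}$ | at least $2D$ |

A cut of the first type exists, by Lemma 3.3(a) for odd $p$ and by Lemma 3.2 for even $p$. Thus $\delta(\pi)\ge F_p/(D+M)$. The same holds for earlier iterates, so (D1) gives $\delta\ge F_p/(K(D+M))$.

By (D2), $S$ is positive. By Lemma 3.4, cuts of the second type have negative relaxed value, and cuts of the third type are worse than those of the first. So $S$ is of the first type, and $V^{\pi,\delta}(S)\ge0$ gives $\delta\le F_p/D$. This proves (a).

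Among cuts of the first type, $S$ has the fewest crossing arcs. So Lemma 3.3(a) and (b) give (b).

If a wall entering $S$ became tight before the end of the step, the value of $S$ would then be at most $F_p-W<0$, contrary to (D3). Hence the new potentials are admissible. For odd $p$ they are folded by Lemma 3.3(c), and they enter pass $p+1$ when $\lambda=L$. For even $p$ they stay in pass $p$ unless $\lambda=0$. In that case Lemma 3.2 makes them constant on the counter, hence folded, and they are in pass $p+1$. ∎

At the end of pass $2q$ the potentials are optimal. The flow that saturates the drivers and brakes, and is zero elsewhere, is complementary to them.

**Theorem 5.2** *Let $n$ be sufficiently large, $n\le m\le n^2$, and $U\ge16K^2$. There is a network with at most $n$ nodes, at most $m$ arcs, no parallel arcs, capacities at most $U$, and absolute costs $O(m^2n)$, on which every $K$-relaxed cut canceling algorithm started at $\pi=0$ needs*

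$$\Omega\bigl(mn\min\{m,\log_{4K}U\}\bigr)$$

*cancellations to reach optimality. The implied constant is absolute.*

**Proof:** By Lemma 5.1 the passes occur in order. In an odd pass $\lambda$ goes from 0 to $L$, and by Lemma 3.3(c) each cancellation raises it by at most 1. This gives at least $qL=q2^kr$ cancellations.

We now remove parallel arcs. Put $\rho=\lceil\sqrt D\,\rceil$. Make $\rho$ copies of each of $g,s,t$, and $\lceil w_j/\rho\rceil$ copies of each of $a_j,b_j$ for $j<k$. Join each copy to its original by two opposite walls of cost 0. Move the ends of the drivers, brakes, and idle arcs to copies, so that no two of these arcs join the same pair of nodes.

Suppose that each copy has the potential of its original. A cut separating a copy from its original is then entered by a tight wall, so its value is at most $2(F_1+F_2)-W<0$. All other cuts have the same values and crossing arcs as before. By induction, copies move with their originals, and the possible runs are unchanged.

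The new network has $r+O(\sqrt D)$ nodes and $O(D)$ arcs, where $D=O(2^k+r+q)$. For a small absolute constant $\gamma>0$, take $k=\lfloor\log_2(\gamma m)\rfloor$, $r=\lfloor\gamma n\rfloor$, and $q=\lfloor\min\{\gamma m,\frac12\log_{4K}U\}\rfloor$. The largest capacity is $W\le(4K)^{2q}\le U$, and the largest absolute cost is $B=O(m^2n)$. ∎

Taking $K=1$ shows that Max Mean Cut Canceling can need $\Omega(m^2n)$ cancellations, even with exact line search.

### 5.2 A Matching Upper Bound

Return to an arbitrary network, and let $V$ be the maximum relaxed value at the start of an active phase. The next lemma uses only two facts: each phase starts with $2\delta$-optimal potentials, and $\delta$ is at least halved between phases.

**Lemma 5.3** *The sum of $\lceil V/\delta\rceil$ over the active phases is at most $8m(m+1)$. There are $O(m\log m)$ active phases.*

**Proof:** Fix an optimal flow $x^*$. Let $\pi$ be the potentials at the start of an active phase, and let $d_a$ be the distance from $x^*_a$ to $[l^\pi_a,u^\pi_a]$. Call $a$ *wrong* if $d_a>\delta$. Conservation of $x^*$ gives $V^\pi(S)\le\sum_{a\in\Delta S}d_a$ for every cut. Hence $0<V\le\sum_{a\text{ wrong}}(d_a-\delta)$, and

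$$\lceil V/\delta\rceil\le\sum_{a\text{ wrong}}d_a/\delta.$$

We claim that $d_a\le2(m+1)\delta$. Suppose not, and assume $c^\pi_a<0$; the case $c^\pi_a>0$ is symmetric. Let $x$ be a circulation proving that $\pi$ is $2\delta$-optimal. Then $x_a-x^*_a>2m\delta$. A conformal decomposition of $x-x^*$ into at most $m$ cycles therefore contains a cycle through $a$ of weight above $2\delta$.

On its forward arcs we have $x>l+2\delta$ and $x^*<u$, and the first inequality forces $c^\pi\le0$. On its backward arcs we similarly have $c^\pi\ge0$ and $x^*>l$. Since $c^\pi_a<0$, it is a negative residual cycle for $x^*$. This contradiction proves the claim.

Each nonzero $d_a$ is one of the $2m$ fixed numbers $u_a-x^*_a$ and $x^*_a-l_a$. Such a number $d$ is charged only when $1<d/\delta\le2(m+1)$. This happens in $O(\log m)$ phases, and the charges sum to at most $4(m+1)$. Every active phase charges at least one number, so both claims follow. ∎

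**Theorem 5.4** *$\delta$-MPC Canceling makes at most $8m(m+1)n$ cancellations, even with no added max mean cuts. For $n\le m\le n^2$ and $U\ge n$, its worst-case number of cancellations is $\Theta(mn\min\{m,\log U\})$.*

**Proof:** By Lemma 2.2, an active phase makes at most $n\lceil V/\delta\rceil$ cancellations. Combine this with Lemma 5.3, the last part of Lemma 2.2, and Theorem 5.2. ∎

### 5.3 The Blocking Implementation

We recall the faster implementation in SIM Section 5.3. It keeps a vector $x$ with $l^\pi-\delta\le x\le u^\pi+\delta$ that may violate conservation. A phase starts with a max flow computation, which reduces the total excess of $x$ to $V$, or to zero if the phase is not active.

Call a cut *blocked* if it contains every deficit node and no excess node, and $x$ is at its relaxed lower bound on leaving arcs and at its relaxed upper bound on entering arcs. A blocked cut is a $\delta$-MPC, and its relaxed value equals the total excess.

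A *Shortest Path Cut Cancellation* (SPCC) holds $x$ fixed and uses one shortest path computation to cancel a nested sequence of blocked cuts. Each cut stays blocked during its step, unless a reduced cost reaches zero on an arc with $u_a-l_a<\delta$. Augmenting paths then reduce the excess, and the process repeats.

To guarantee progress, SIM give two variants. The *rounded* variant rounds the relaxed bounds to multiples of $\delta$. The *approximate* variant ignores arcs of residual capacity below $\delta$, so that each SPCC opens an augmenting path whose arcs have residual capacity at least $\delta$. Its strongly polynomial version also lowers $\delta$ between certain phases, to a value for which $\pi$ is still $\delta$-optimal. We allow any such lowering.

Call an implementation *integral* if $\delta$ is always a power of two, and $x$ is a multiple of $\delta$ whenever all the modified bounds are. SIM Section 6 recommends powers of two, and augmenting path methods preserve the second property.

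**Theorem 5.5** *Let $n$ be sufficiently large, $n\le m\le n^2$, and $U\ge64$.*

*(a) On the network of Theorem 5.2 with $K=2$, every integral implementation of the rounded or approximate variant started at $\pi=0$ makes $\Omega(m\min\{m,\log U\})$ SPCCs.*

*(b) On every network, the approximate variant makes $O(m^2+mn\log n)$ SPCCs.*

**Proof:** (a) First consider the algorithm with neither rounding nor approximation. Suppose that the run has been 2-relaxed so far, is in pass $p$, and is about to cancel a blocked cut. By Lemma 5.1(a), $\delta\le F_p/D$. Until the pass ends, only walls and brake $p$ can newly reach reduced cost zero. Their capacities are at least $F_p/2>\delta$. So the cut stays blocked during its step, and (D3) holds.

By induction the whole run is 2-relaxed, and all cuts canceled in one SPCC have the same $\delta$ and the same relaxed value.

By Lemma 3.3(c), each odd pass goes through all readings $0,1,\dots,2^k-1$. By Lemma 5.1(b), and because $\kappa$ is strictly increasing, the last cancellation at reading $\nu$ and the first at reading $\nu+1$ belong to different SPCCs. So there are at least $q(2^k-1)$ SPCCs, which is the required bound.

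It remains to show that rounding and approximation change nothing in an integral implementation. Here $F_p=8^{2q-p}$.

At $\pi=0$, every positive cut has mean value at most $2F_1/D<F_2$, and all modified bounds are multiples of $F_2$. While $\delta>F_2$, the relaxed intervals contain $[l^\pi-F_2,u^\pi+F_2]$ even after rounding. So these phases end with their initial max flow.

Once $\delta\le F_2$, all modified bounds are multiples of $\delta$. This is clear for walls, drivers, and arcs of positive reduced cost. Brake $p$ has non-positive reduced cost only after a cancellation in pass $p$. From then on $\delta\le F_p/D\le F_p/64$, so $\delta$ divides $F_p-F_{p+2}$. Hence rounding has no effect, and every positive residual capacity is at least $\delta$. By induction, both variants run as the algorithm considered first.

(b) Each SPCC is followed by an augmentation that either moves at least $\delta$ or exhausts the excess or deficit of a node. So an active phase makes at most $\lceil V/\delta\rceil+n$ SPCCs. Now apply Lemma 5.3. ∎

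## 6 Consequences and Future Directions

Armstrong and Jin (1997) solve MCF with $O(mn\log n)$ block pivots, each taking $O(m+n\log n)$ time. Theorem 5.5 settles SIM's question of whether their Blocking Approximate algorithm admits the same bound. For an integral implementation, the worst-case number of SPCCs is $O(mn\log n)$ exactly when $m=O(n\log n)$. For $m\ge n\log n$ it is $\Theta(m^2)$.

An SPCC as described by SIM examines every arc, so such an implementation can take $\Omega(m^3)$ time. On dense networks this is $\Omega(n^6)$, against $O(n^5\log n)$ for Armstrong and Jin.

The dual examples also indicate what a faster algorithm must change. Tie-breaking, exact line search, and larger scaling factors do not reduce the $\Omega(m^2n)$ cancellations. These are spent on a gadget that the optimal flow does not use, and that becomes expensive only because every arc is relaxed by the same amount. The pure capacity scaling version of SIM leaves the zero bounds of idle arcs alone, and our lower bound does not apply to it.

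Several cases remain open. We have not proved lower bounds for the Cancel and Tighten algorithms or for the primal blocking algorithm, whose choices need not be $K$-relaxed. Theorem 5.5(a) does not exclude a version of the approximate variant that gains by deliberately keeping $x$ away from multiples of $\delta$. Finally, when $C$ or $U$ is a constant (at least 64), a factor of $\log n$ separates our lower bounds from the upper bounds.
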